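# The Price of Manipulation Robustness in Parallel Expert Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ users, any number of whom may be manipulators, share $k$ online services, each of which learns from their feedback which of $M$ experts to follow. Christiano asked in 2016 whether an efficient algorithm can spread the cost of identifying the honest users across the services. We give a polynomial-time algorithm under which every group of honest users has regret $\tilde O\big(\sqrt{T(N+k\sqrt N)}\big)$ over $T$ rounds. Under the bipartite planted clique conjecture, no polynomial-time algorithm improves this bound by a polynomial factor, although exponential time does. Under the same conjecture, efficient collaboration yields a polynomial benefit to a group exactly when the group is polynomially larger than $\sqrt N$. Part of the analysis resembles the mixture argument that Yan and Van Roy used to show that linear collaborative filters resist manipulation.

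## 1 Introduction

A single online account is often used to rate films, review merchants, and flag unwanted mail. Each of these services learns faster by pooling feedback, and each thereby exposes itself to accounts that lie. Because the same accounts appear everywhere, evidence gathered by one service about whom to trust ought to help the others.

Christiano [7] studied this tension in prediction with expert advice. For one service with $M$ experts and $N$ users, his algorithm guarantees every group of honest users regret $O\big(\sqrt{T(N+\log M)}\big)$, whatever the other users report. We call the quantity that multiplies $T$ in such a bound the *price*. The term $N$ pays for discovering who belongs to the group.

With $k$ services, his algorithm can be used in two ways. Running a separate copy for each service is efficient and has price $O(kN+k\log M)$. Treating each choice of one expert per service as a single compound expert has price $O(N+k\log M)$, but takes time exponential in $k$. The first open question in [7], on *parallel expert problems*, asks whether this saving can be obtained efficiently.

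We find that part of the saving can be obtained and that, under a planted clique conjecture, the rest cannot. Our main bound, achieved in polynomial time, is

$$\text{regret}\;\le\;19\sqrt{T\big(N+kL\sqrt N\big)},$$

where $L$ is logarithmic in the parameters. It holds for all groups at once, for any order of arrivals, and for any reports by the other users. For example, take $k=N$ and $M=N^2$, and ignore logarithms. Separate copies have price $N^2$, and the exponential algorithm has price $N$. Our price is $N^{3/2}$, and the conjecture implies that this exponent is optimal in polynomial time.

The argument starts from a classical inequality, also used by Yan and Van Roy [18]. A linear collaborative filter predicts from a mixture in which the distribution learned from honest data has weight $1-r$. The mixture dominates that component. By the chain rule, the total distortion along a sequence of predictions is then at most $\ln\frac1{1-r}$, regardless of the other components.

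We cannot afford a component for each of the $M^k$ compound experts. However, the domination inequality holds for all components simultaneously, so we may add up many copies of it. We use one component for each *pair* of experts. It forecasts that a user who has regretted ignoring one of the two will also regret ignoring the other. Summing over the $k^2$ pairs inside a compound expert bounds the sum of the users' squared regrets, and hence the regret of every group.

Longer tuples give better guarantees for small groups. A group of $h$ users can always obtain price $O(hk\log M)$ by having each member learn each service alone. When $k$ is polynomial in $N$, our algorithm improves on this by a polynomial factor as soon as $h\ge N^{1/2+\epsilon}$. For $h\le\sqrt N$, the conjecture rules out any such improvement.

Our upper bounds are unconditional. The conditional lower bounds match them for the overall price, which is the subject of Christiano's question. They also match for groups of each size, except when $k\ll\sqrt N\ll h\ll N$. In that range we prove a matching bound only against low-degree polynomial tests.

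Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm, and Section 5 presents the lower bounds. Section 6 concludes. Proofs appear in Appendix A.

## 2 Related Work

Guarantees against manipulation have been established for recommender systems [17, 18] and for bandit problems shared by many agents [3]. The work closest to ours is Christiano's. Besides the results of [7] described above, he gave a filtering protocol [8] that essentially handles two experts per service, with regret $O\big((N+k)^{1/3}T^{2/3}\big)$. We know of no earlier efficient algorithm that improves polynomially on separate copies when $M$ is large, and of no earlier computational lower bound for the problem.

Several parts of our algorithm are borrowed. The domination inequality is classical in sequential prediction [5]; its use as a defense against manipulation also appears in [18]. The weight update is that of Prod [6], and mixing over learning rates follows [12]. The device that turns signed bets into a distribution over experts is due to Orabona and Pál [16]. Goldman and Warmuth [11] used weights on pairs to learn binary relations efficiently, also at the cost of a square-root term.

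There is a related offline literature. Diakonikolas et al. [9] estimate a sparse mean when most samples are outliers. They control moments in sparse directions through the individual entries of moment tensors, and our tuples play a similar role. Their good samples are independent draws from a fixed distribution. Here nothing is random, and the algorithm must keep the moments small through its own decisions. Our low-degree bound adapts the moment matching constructions of [9, 10].

Awasthi et al. [2] derived regret lower bounds for online local learning from planted problems, and we follow their plan of converting a learner into a test. Assos, Brahmbhatt, and Hazan [1] recently used hypergraph planted clique to obtain a square-root barrier for a different problem, tracking a small set of comparators in online convex optimization. Our reduction converts bits to Gaussians, in the spirit of [13], and then rotates them, in the spirit of [4].

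## 3 Model

We use the model of [7] with several services. Appendix B lists the main symbols.

### 3.1 Services and Reports

There are $N$ users and $k$ services. Service $i$ has a set $A_i$ of $M\ge2$ experts. These sets are disjoint, and $A$ denotes their union. The number of rounds $T$ is known.

In round $t$, a user $u_t$ visits a service $i_t$. The algorithm sees this pair and chooses a distribution $p_t$ over $A_{i_t}$. The user then reports a loss $\ell_t(a)\in[0,1]$ for every $a\in A_{i_t}$. Honest users report their true losses, and manipulators report whatever they like. An algorithm is *efficient* if it runs in time polynomial in $N$, $k$, $M$, $T$, and the bit length of the reports.

### 3.2 Regret Measures

A *profile* $x=(x_1,\dots,x_k)$ selects an expert $x_i\in A_i$ for each service. Let $r_t(a)=\langle p_t,\ell_t\rangle-\ell_t(a)$. The regret of a group $H$ of users against $x$ is

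$$\operatorname{Reg}(H,x)=\sum_{t:\,u_t\in H}r_t(x_{i_t}).$$

This quantity is defined by the reports. When the members of $H$ are honest, it equals their true regret. We write $T_H$ for the number of rounds with $u_t\in H$.

An algorithm has *overall price* $P$ if $\mathbb E\operatorname{Reg}(H,x)\le\sqrt{PT}$ for all fixed input sequences, groups, and profiles. The expectation is over the algorithm's coins. It has *price $P$ at size $h$* if $\mathbb E\operatorname{Reg}(H,x)\le\sqrt{PT_H}$ whenever $|H|\le h$.

Our algorithms choose $p_t$ deterministically. Their guarantees therefore also hold when manipulators collude and adapt to earlier decisions.

## 4 Mixture Algorithms

We first describe a class of algorithms and an inequality that all of them satisfy. We then choose the member of the class that gives our regret bounds.

### 4.1 Kernels and Weights

A *kernel* $j$ consists of a target expert $a_j$ and a rule that produces a real *stake* $s_{j,t}$ from the history and $(u_t,i_t)$. The stake is zero unless $a_j\in A_{i_t}$. Let $b_{j,t}$ be the stake clipped to $[-\frac12,\frac12]$.

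The *mixture algorithm* for a collection of $J$ kernels starts from weights $w_{j,0}=1/J$. In round $t$ it proceeds as follows.

1. For each $a\in A_{i_t}$, compute the score $\sigma_t(a)=\sum_{j:\,a_j=a}w_{j,t-1}b_{j,t}$.
2. Choose $p_t(a)$ proportional to $\max\{\sigma_t(a),0\}$. If no score is positive, use the uniform distribution.
3. After the report, define the *surrogate regret* $g_t(a)$ for $a\in A_{i_t}$. Take $r_t(a)$ if $\sigma_t(a)>0$ and $\max\{r_t(a),0\}$ otherwise, and round up to a multiple of $1/T$. Set $g_t(a)=0$ for $a\notin A_{i_t}$.
4. Update $w_{j,t}=w_{j,t-1}\big(1+b_{j,t}\,g_t(a_j)\big)$.

For $a\in A_{i_t}$ we have $-1\le r_t(a)\le g_t(a)\le1$. The rounding serves only to keep the numbers short.

To see the connection with [18], imagine that surrogate regrets take the values $\pm1$. Kernel $j$ forecasts that $g_t(a_j)$ has mean $b_{j,t}$, and its weight is its prior probability times its likelihood ratio against fair coins. The score $\sigma_t(a)$ is then proportional to the forecast of $g_t(a)$ obtained by conditioning the uniform mixture of kernels. The following is our counterpart of their distortion bound.

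**Proposition 1.** *Let $L=\lceil\log_2J\rceil+1$. For every mixture algorithm, input sequence, kernel $j$, and $t'\le T$,*

$$\sum_{t\le t'}s_{j,t}\,g_t(a_j)\;\le\;L+\sum_{t\le t'}s_{j,t}^2 .$$

Appendix A.1 gives the proof.

### 4.2 Tuple Algorithms

Users differ in how often they appear, so we cut each user's rounds into consecutive *sessions*. A session $e$ receives a positive integer capacity $\tau_e$ when it opens, and it closes after $\tau_e$ rounds of its user. A session may include visits to many services. Sessions are numbered in order of opening. We use two rules, in which $\Lambda=\lceil\log_2(T+1)\rceil$.

- With *equal sessions*, every capacity is $\lceil T/N\rceil$. There are at most $2N$ sessions.
- With *doubling sessions*, each user's capacities are $1,2,4,\dots$. There are at most $\Lambda$ sessions per user, and so at most $N\Lambda$ in all.

Let $n$ be the least perfect square that is at least $2N$ or $N\Lambda$, respectively. Then $n\le4N$ in the first case and $n\le2N\Lambda$ in the second. For each session and expert we maintain

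$$V_{e,a}=\frac1{\sqrt{\tau_e}}\sum_{\text{completed rounds }t\text{ of }e}g_t(a).$$

The *tuple algorithm of order $q$* is the mixture algorithm with the following kernels.

- **Local kernels.** There is one for each $e\le n$, $a\in A$, and $\theta\in\{\pm2^{-1},\dots,\pm2^{-\Lambda}\}$. Its target is $a$. It stakes $\theta$ in the rounds of session $e$ that have $a\in A_{i_t}$, and zero otherwise.
- **Tuple kernels.** There is one for each $1\le c\le q$ and $(a_0,\dots,a_{2c-1})\in A^{2c}$. Its target is $a_0$. If $t$ is the $m$th round of session $e$ and $a_0\in A_{i_t}$, it stakes
$$\frac{\eta_c\,\gamma_t}{\sqrt{\tau_e}}\prod_{l=1}^{2c-1}V_{e,a_l},\qquad\text{where}\quad\gamma_t=2-\frac m{\tau_e},\quad\eta_c=\frac{k^c}{(9L)^{c-1}\sqrt n}.$$

Thus $J=2\Lambda nkM+\sum_{c\le q}(kM)^{2c}$ and $L=O\big(q\log(NkM\Lambda)\big)$. A round takes $O(qJ)$ arithmetic operations. Every stake is a rational number of polynomial length, and so is every weight. The algorithm is therefore efficient for each fixed $q$.

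Our main result needs only pairs.

**Theorem 1.** *The tuple algorithm of order $1$ with equal sessions satisfies, for all input sequences, groups $H$, and profiles $x$,*

$$\operatorname{Reg}(H,x)\le19\sqrt{T\big(N+kL\sqrt N\big)}.$$

The proof is in Appendix A.2. In particular, up to $\sqrt N/L$ services can be protected at overall price $O(N)$, which is the order of the price for a single service.

### 4.3 Small Groups

Honest users may be a small minority, or may split into many groups with different tastes. To state a guarantee that scales with the group, define

$$P_c=h\left(\frac{N+k^c\sqrt N}{h}\right)^{1/c}\quad(c=1,2,\dots),\qquad P_\infty=hk,\qquad P^*=\inf_{1\le c\le\infty}P_c .$$

**Theorem 2.** *The tuple algorithm of order $q$ with doubling sessions satisfies, for all input sequences, all $h$, all groups with $|H|\le h$, and all profiles $x$,*

$$\operatorname{Reg}(H,x)\le19\sqrt{\Lambda\,(q^2+L)\,T_H\,\min\{P_1,\dots,P_q,P_\infty\}} .$$

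*If $k^q\ge\sqrt N$, the minimum is at most $2P^*$.*

This is also proved in Appendix A.2. The algorithm does not need to know $h$. Additional rounds generated by manipulators affect the bound only through logarithms.

If $k\ge N^\alpha$ for a constant $\alpha>0$, the constant order $q=\lceil1/(2\alpha)\rceil$ gives price $\tilde O(P^*)$ at every size. For this order, $P_q\le2hk(\sqrt N/h)^{1/q}$. Hence any group of size $N^{1/2+\epsilon}$ does polynomially better than the price $hk$ of learning alone.

### 4.4 Discussion

To see where $\sqrt N$ comes from, suppose that each user visits each service once. Each user then has one equal session, and its entries $V_{e,a}$ have size at most $k^{-1/2}$. The regret of any group against $x$ is controlled by

$$\sum_e\Big(\sum_iV_{e,x_i}\Big)^2=\sum_{i,i'}\sum_eV_{e,x_i}V_{e,x_{i'}} .$$

The terms with $i=i'$ contribute at most $N$. Each of the others is a sum of $N$ products of size at most $1/k$, which would be about $\sqrt N/k$ if the signs were random. A much larger value would let the kernels for that pair gain more weight than the whole mixture has. The $k^2$ pairs therefore contribute about $k\sqrt N$.

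A bound on the sum of squares allows all of the regret to fall on a few users. Tuples of length $2c$ bound the sum of $2c$th powers, which limits such concentration. In exchange, they accumulate chance fluctuations from $k^{2c}$ terms. The quantity $P_c$ records this tradeoff.

## 5 Computational Limits

We now ask whether another efficient algorithm could do better.

### 5.1 Setting

Our hardness assumption is the bipartite case of [4, Conjecture 2.3]. We need it only in the following form.

**Bipartite planted clique conjecture.** *Let $N$ and $K$ be polynomially related, and let $\kappa=o(\sqrt N)$ and $\lambda=o(\sqrt K)$. No randomized polynomial-time test distinguishes, with error probability tending to zero, between a uniformly random matrix in $\{\pm1\}^{N\times K}$ and one in which the entries in $\kappa$ random rows and $\lambda$ random columns are then set to $+1$ where they intersect.*

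Fix rational constants $\chi>\alpha>0$, $\ 0<\beta\le1$, and $\omega\ge0$, and set

$$k=\lceil N^\alpha\rceil,\qquad M=\lceil N^\chi\rceil,\qquad h=\lceil N^\beta\rceil,\qquad R=\lceil N^\omega\rceil .$$

We use a *regular schedule*, in which every user visits every service exactly $R$ times, in a fixed order. Thus $T=NkR$. An algorithm *attains $P$* if, on this schedule,

$$\mathbb E\operatorname{Reg}(H,x)\le\sqrt{P\,hkR}$$

for all fixed losses, all groups with $|H|\le h$, and all profiles $x$. An algorithm with price $P$ at size $h$ attains $P$. When $\beta=1$, so does an algorithm with overall price $P$.

### 5.2 Results

**Theorem 3.** *Assume the bipartite planted clique conjecture, and fix $\epsilon>0$. No efficient algorithm attains*

$$N^{-\epsilon}\big(h+k\min\{h,\sqrt N\}\big)$$

*for all large $N$.*

Appendix A.4 contains the proof. With $\beta=1$, the theorem shows that the price in Theorem 1 is optimal up to a factor $N^{o(1)}$. In particular, the price $O(N+k\log M)$ of the exponential algorithm cannot be achieved efficiently once $\alpha>1/2$. This answers Christiano's question. Because $\omega$ is arbitrary, a longer polynomial horizon does not remove the obstacle.

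Theorem 3 also matches Theorem 2 when $\alpha\ge1/2$ or $\beta\le1/2$. In the latter case it says that a group of at most $\sqrt N$ users cannot efficiently do polynomially better than by learning alone. For few services, this conclusion follows from the ordinary planted clique conjecture. That conjecture asserts that, for fixed $\gamma<1/2$, no polynomial-time test detects a clique of size $\Theta(v^\gamma)$ planted in $G(v,\frac12)$ with vanishing error.

**Proposition 2.** *Assume the ordinary planted clique conjecture. Let $\alpha,\beta<1/2$ and $R=1$, and take $M=\lfloor N/k\rfloor$. No efficient algorithm attains $hk/16$ for all large $N$.*

This leaves the range $\alpha<1/2<\beta<1$, where $P^*$ exceeds the bound of Theorem 3. The next result, proved in Appendix A.5, shows that improving on $P^*$ there would require solving a problem on which low-degree polynomials fail.

**Theorem 4.** *Let $\beta<1$, $R=1$, and $\epsilon>0$. Suppose that an efficient algorithm attains $N^{-\epsilon}P^*$ for all large $N$. Then there are distributions $\mathbb P_1$ on $\{\pm1\}^{N\times kM}$ that a polynomial-time test distinguishes from the uniform distribution $\mathbb P_0$ with vanishing error, although*

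$$|\mathbb E_1F-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}$$

*uniformly over polynomials $F$ of degree at most $N^{\epsilon/5}$.*

Theorem 4 is weaker evidence than Theorem 3, since failure of low-degree tests does not imply computational hardness in general [14].

## 6 Conclusion

Under the bipartite planted clique conjecture, and when experts are plentiful, the best overall price for efficient algorithms in parallel expert problems is $N+k\sqrt N$, up to subpolynomial factors. It is achieved by a linear mixture whose components each involve at most two experts.

We have not determined the best price when $M$ is at most about $k$, or when most users never visit most services. It also remains to base the bound of Theorem 4 on a standard hardness assumption.

## References

[1] A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

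[2] P. Awasthi, M. Charikar, K. Lai, and A. Risteski. Label optimal regret bounds for online local learning. *COLT*, 2015.

[3] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *COLT*, 2005.

[4] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[7] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

[8] P. Christiano. Provably manipulation-resistant reputation systems. *COLT*, 2016.

[9] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, and T. Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. arXiv:2206.05245, 2022.

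[10] I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

[11] S. Goldman and M. Warmuth. Learning binary relations using weighted majority voting. *Machine Learning*, 20, 1995.

[12] W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.

[13] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43, 2015.

[14] S. Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.

[17] P. Resnick and R. Sami. The influence limiter: provably manipulation-resistant recommender systems. *RecSys*, 2007.

[18] X. Yan and B. Van Roy. Manipulation robustness of collaborative filtering systems. arXiv, March 2009.

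## A Proofs

### A.1 Results for Mixture Algorithms

Proposition 1 follows from domination and one scalar inequality.

**Lemma 1.** *Let $|g|\le1$, and let $b$ be the real number $s$ clipped to $[-\frac12,\frac12]$. Then $\ln(1+bg)\ge sg-s^2$.*

*Proof.* Since $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$, we have $\ln(1+bg)\ge bg-b^2$. The concave function $s\mapsto sg-s^2$ is maximized at $g/2\in[-\frac12,\frac12]$. Clipping therefore does not decrease it, so $bg-b^2\ge sg-s^2$. ∎

**Proof of Proposition 1.** Let $W_t=\sum_jw_{j,t}$. The update gives

$$W_t-W_{t-1}=\sum_{a\in A_{i_t}}\sigma_t(a)g_t(a).$$

If $\sigma_t(a)\le0$, then $g_t(a)\ge0$, so that term is nonpositive. The positive scores are proportional to $p_t$, and $\sum_ap_t(a)r_t(a)=0$. The positive scores also sum to at most $W_{t-1}/2$. Hence

$$W_t-W_{t-1}\le\sum_{a:\,\sigma_t(a)>0}\sigma_t(a)\Big(r_t(a)+\frac1T\Big)\le\frac{W_{t-1}}{2T},$$

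and $W_t\le\exp(1/2)$ for all $t\le T$. All weights are positive, so $w_{j,t'}\le W_{t'}$. Therefore

$$\sum_{t\le t'}\ln\big(1+b_{j,t}g_t(a_j)\big)=\ln(Jw_{j,t'})\le\ln J+\tfrac12\le L .$$

Applying Lemma 1 to each term completes the proof. ∎

### A.2 Results for Tuple Algorithms

Lemma 2 uses the local kernels, and Lemma 3 uses the tuple kernels. Theorems 1 and 2 then follow from Hölder's inequality. Throughout, fix a profile $x$ and write $Z_e=\sum_iV_{e,x_i}$.

**Lemma 2.** *At all times, every session satisfies $\sum_iV_{e,x_i}^2\le9L$, and hence $Z_e^2\le9kL$.*

*Proof.* Let $m_i$ be the number of completed rounds of $e$ at service $i$, and let $G_i=\sqrt{\tau_e}\,V_{e,x_i}$. We claim that $|G_i|\le3\sqrt{m_iL}$.

If $m_i\le4L$, then $|G_i|\le m_i\le2\sqrt{m_iL}$. Otherwise $\theta^*=\sqrt{L/m_i}$ lies between $2^{-\Lambda}$ and $\frac12$. There is then a local kernel $(e,x_i,\theta)$ with $\theta G_i\ge0$ and $\theta^*\le|\theta|\le2\theta^*$. Proposition 1 gives

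$$|G_i|\le\frac L{|\theta|}+|\theta|m_i\le3\sqrt{m_iL}.$$

The first assertion follows because $\sum_im_i\le\tau_e$. The second follows by Cauchy–Schwarz. ∎

**Lemma 3.** *For each $c\le q$, after round $T$,*

$$\sum_eZ_e^{2c}\le(5c)^{2c}\,n+10c\,(9kL)^c\sqrt n .$$

*Proof.* For a round $t$ in session $e$, write $\tau(t)=\tau_e$, and let $Z(t)$ be the value of $Z_e$ before the round. The round increases $Z_e$ by $\delta_t=g_t(x_{i_t})/\sqrt{\tau(t)}$. We have $1\le\gamma_t\le2$ and $\sum_t1/\tau(t)\le n$.

Consider the $k^{2c}$ tuple kernels whose entries all lie in $\{x_1,\dots,x_k\}$. In round $t$, only those with $a_0=x_{i_t}$ can have a nonzero stake. Summing over their other entries gives

$$\sum_js_{j,t}\,g_t(a_j)=\eta_c\gamma_t\delta_tZ(t)^{2c-1}$$

and, by Lemma 2,

$$\sum_js_{j,t}^2=\frac{\eta_c^2\gamma_t^2}{\tau(t)}\Big(\sum_iV_{e,x_i}^2\Big)^{2c-1}\le\frac{4\eta_c^2(9L)^{2c-1}}{\tau(t)}.$$

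Add the inequalities of Proposition 1 for these kernels and divide by $\eta_c$. This yields

$$\sum_t\gamma_t\delta_tZ(t)^{2c-1}\le\frac{k^{2c}L}{\eta_c}+4\eta_cn(9L)^{2c-1}\le5(9kL)^c\sqrt n. \tag{1}$$

Next, give a session that has completed $m$ rounds the potential $(2-m/\tau_e)Z_e^{2c}$. It starts at zero and is always at least $Z_e^{2c}$. Abbreviate $Z=Z(t)$ and $\tau=\tau(t)$. By Taylor's theorem and $\delta_t^2\le1/\tau\le1$, round $t$ changes the potential by

$$\gamma_t\big((Z+\delta_t)^{2c}-Z^{2c}\big)-\frac{Z^{2c}}\tau\;\le\;2c\,\gamma_t\delta_tZ^{2c-1}+\frac{4c^2(|Z|+1)^{2c-2}-Z^{2c}}\tau .$$

If $|Z|\ge4c$, then $(|Z|+1)^{2c-2}\le2Z^{2c-2}$, so the last numerator is negative. If $|Z|<4c$, it is at most $4c^2(5c)^{2c-2}\le(5c)^{2c}$. Summing over $t$ and using (1) proves the lemma. ∎

Let $E_H$ be the set of sessions of users in $H$. Since $r_t\le g_t$ on $A_{i_t}$, Cauchy–Schwarz gives

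$$\operatorname{Reg}(H,x)\le\sum_{e\in E_H}\sqrt{\tau_e}\,Z_e\le\Big(\sum_{e\in E_H}\tau_e\Big)^{1/2}\Big(\sum_{e\in E_H}Z_e^2\Big)^{1/2}. \tag{2}$$

**Proof of Theorem 1.** Each user leaves at most $\lceil T/N\rceil-1\le T/N$ units of capacity unused, so $\sum_e\tau_e\le2T$. Lemma 3 with $c=1$ and $n\le4N$ gives $\sum_eZ_e^2\le100N+180kL\sqrt N$. Substitute these bounds into (2) and use $360\le19^2$. ∎

**Proof of Theorem 2.** A user who opens a session of capacity $2^l$ has at least $2^l$ rounds, and that user's capacities up to that session sum to less than $2^{l+1}$. Hence $\sum_{e\in E_H}\tau_e\le2T_H$. Also $|E_H|\le h\Lambda$, so Lemma 2 gives

$$\sum_{e\in E_H}Z_e^2\le9\Lambda L\,P_\infty .$$

For $c\le q$, Lemma 3 with $n\le2N\Lambda$ and $10c\le10^c$ gives

$$\sum_eZ_e^{2c}\le2\Lambda\,(25c^2+90L)^c\,\big(N+k^c\sqrt N\big).$$

By Hölder's inequality,

$$\sum_{e\in E_H}Z_e^2\le(h\Lambda)^{1-1/c}\Big(\sum_eZ_e^{2c}\Big)^{1/c}\le180\,\Lambda\,(q^2+L)\,P_c .$$

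Substituting into (2) proves the regret bound.

Finally, suppose $k^q\ge\sqrt N$. Then $P_q\le2hk(\sqrt N/h)^{1/q}$. For $c>q$, the number $(\sqrt N/h)^{1/c}$ lies between $1$ and $(\sqrt N/h)^{1/q}$. Thus $P_c\ge hk(\sqrt N/h)^{1/c}\ge\min\{P_\infty,P_q/2\}$, which proves the last assertion. ∎

### A.3 Relationships Between Regret and Testing

Lemma 4 is an unconditional lower bound. Lemma 5 converts an algorithm into a test.

An *array* $Y$ assigns a sign $Y(u,a,l)$ to each user $u$, expert $a$, and visit $l\le R$. It defines the losses $(1-Y(u,a,l))/2$ on the regular schedule. Let $Y_t$ be the vector of signs used in round $t$, and define

$$S_u(x)=\sum_{i,l}Y(u,x_i,l),\qquad\Gamma_u=\sum_{t:\,u_t=u}\langle p_t,Y_t\rangle .$$

Then $\operatorname{Reg}(H,x)=\frac12\sum_{u\in H}(S_u(x)-\Gamma_u)$. When $Y$ is uniformly random, $\Gamma_u$ is a sum of $kR$ martingale differences in $[-1,1]$. The *signal* of $Y$ is

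$$\max_{|H|\le h,\;x}\ \frac1{h\sqrt{kR}}\sum_{u\in H}S_u(x).$$

**Lemma 4.** *If an algorithm attains $P$, then $P\ge h/64$.*

*Proof.* Let $Y$ be uniform, and let $x$ and $x'$ differ in every service. Let $\bar\Gamma_u$ be the expectation of $\Gamma_u$ over the algorithm's coins. It has mean zero over $Y$. By Khintchine's inequality, a sum of $2kR$ independent signs has expected absolute value at least $\sqrt{kR}$. Therefore

$$\mathbb E\,\tfrac12\big(\max\{S_u(x),S_u(x')\}-\bar\Gamma_u\big)=\tfrac14\,\mathbb E|S_u(x)-S_u(x')|\ge\tfrac14\sqrt{kR}.$$

Sum over $h$ users, and split them according to which profile achieves the maximum. For some array, the two resulting groups have total expected regret at least $h\sqrt{kR}/4$. Hence $2\sqrt{PhkR}\ge h\sqrt{kR}/4$. ∎

**Lemma 5.** *Suppose that an efficient algorithm attains $P$. Then a randomized polynomial-time test rejects a uniform array with probability $1-o(1)$, and accepts with probability $1-o(1)$ every array whose signal is at least $4\max\{\sqrt{P/h},\ln N\}$.*

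*Proof.* Run the algorithm $T^3$ times on the array with independent coins, and let $\hat\Gamma_u$ be the average of $\Gamma_u$ over the runs. Accept if $\hat\Gamma_u\ge\sqrt{kR}\,\ln N$ for some $u$.

Suppose $Y$ is uniform, and condition on all coins. The average of the distributions $p_t$ depends only on earlier rounds. By Azuma's inequality and a union bound, the test accepts with probability at most $N\exp(-\frac12\ln^2N)$.

Now suppose that $H$ and $x$ witness a signal $z\ge4\max\{\sqrt{P/h},\ln N\}$. The regret guarantee gives

$$\sum_{u\in H}\mathbb E\,\Gamma_u\ge zh\sqrt{kR}-2\sqrt{PhkR}\ge\tfrac12zh\sqrt{kR}.$$

Some user therefore has $\mathbb E\,\Gamma_u\ge2\sqrt{kR}\,\ln N$. Since $|\Gamma_u|\le T$, the variance of $\hat\Gamma_u$ is at most $1/T$. By Chebyshev's inequality the test accepts with probability $1-o(1)$. ∎

### A.4 Results Under Planted Clique Conjectures

Both proofs map a null instance to a uniform array and a planted instance to an array with a large signal.

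**Proof of Theorem 3.** Suppose that an efficient algorithm attains the stated value $P$ for all large $N$. Let $\beta_0=\min\{\beta,\frac12\}$ and $\Delta=\alpha+\beta_0-\beta$. Lemma 4 forces $\Delta\ge\epsilon$, and then $P/h=O(N^{\Delta-\epsilon})$. Fix a rational $\delta$ with $0<\delta<\min\{\epsilon,\beta_0\}$, and set

$$K=kM,\qquad\kappa=\lceil N^{\beta_0-\delta}\rceil,\qquad\lambda=k\lceil\ln^2N\rceil .$$

Then $\kappa=o(\sqrt N)$, and $\lambda=o(\sqrt K)$ because $\chi>\alpha$. Let $B$ be the largest power of two not exceeding $h/(\kappa\ln N)$, which tends to infinity. Let $Q$ be the $B\times B$ Sylvester–Hadamard matrix. Each column of $Q$ has at least $B/2$ entries equal to $+1$.

*The reduction.* Identify the rows of the input matrix with users and its columns with experts. Divide the rows into blocks of size $B$, leaving fewer than $B$ rows over. Then carry out three steps.

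1. Multiply each entry by the absolute value of an independent standard Gaussian.
2. Within each column, multiply each block by the orthogonal matrix $Q/\sqrt B$, leaving the remaining rows unchanged. Call the resulting entries $\xi(u,a)$.
3. For each $(u,a)$, draw independent standard Gaussians $U_1,\dots,U_R$ with average $\bar U$, and set
$$Y(u,a,l)=\operatorname{sign}\big(\xi(u,a)/\sqrt R+U_l-\bar U\big).$$

*The null case.* After each of the first two steps, the entries are independent standard Gaussians. In the third step, the $R$ arguments for each $(u,a)$ are jointly Gaussian with mean zero and identity covariance. Hence $Y$ is uniform.

*The planted case.* A given service contains no planted column with probability at most $(1-1/k)^\lambda\le\exp(-\ln^2N)$. So with probability $1-o(1)$ there is a profile $x$ consisting of planted columns.

Call a block *good* if it contains exactly one planted row. A planted row is left over, or shares its block with another, with probability at most $\kappa B/N\le1/\ln N$. By Markov's inequality, there are at least $\kappa/2$ good blocks with probability $1-o(1)$. Condition on planted sets for which both events hold.

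In each good block, let $j$ be the position of the planted row, and put in $H$ the users at positions $v$ with $Q_{vj}=+1$. Then $\kappa B/4\le|H|\le\kappa B\le h$. For $u\in H$, the argument defining $Y(u,x_i,l)$ has the form

$$\rho|X|+\sqrt{1-\rho^2}\,X',\qquad\rho=(BR)^{-1/2},$$

where $X$ and $X'$ are independent standard Gaussians. By symmetry, the mean of its sign equals the mean product of the signs of two standard Gaussians with correlation $\rho$. Sheppard's formula gives this as $\frac2\pi\arcsin\rho\ge2\rho/\pi$. Thus $S=\sum_{u\in H}S_u(x)$ satisfies

$$\mathbb ES\ge\frac{\kappa k\sqrt{BR}}{2\pi}.$$

The sum $S$ splits into at most $\kappa k$ independent terms, one for each good block and service. Each term has its null distribution conditioned on one input entry being $+1$, an event of probability $\frac12$. Its second moment is therefore at most twice its null value, and so at most $2BR$. By Chebyshev's inequality, $S\ge\mathbb ES/2$ with probability $1-O(1/(\kappa k))$. On this event, since $B\ge h/(2\kappa\ln N)$, the signal $z$ satisfies

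$$z^2\ge\frac{\kappa^2kB}{16\pi^2h^2}\ge\frac{\kappa k}{32\pi^2h\ln N}=\Omega\Big(\frac{N^{\Delta-\delta}}{\ln N}\Big).$$

Because $\delta<\epsilon\le\Delta$, this exceeds $16\max\{P/h,\ln^2N\}$ for large $N$.

*Precision.* In both cases, each argument in step 3 has density at most $\sqrt{BR}$. Sampling the Gaussians to accuracy $2^{-N}$ therefore changes some sign with probability only $o(1)$. The reduction thus runs in polynomial time, and composing it with the test of Lemma 5 contradicts the conjecture. ∎

**Proof of Proposition 2.** Fix $\gamma$ with $\max\{\alpha,\beta\}<\gamma<\frac12$, and consider cliques of size $\lceil N^\gamma\rceil$ in graphs on $2N$ vertices. Use $N$ vertices as users and $kM$ of the others as experts. Let $Y(u,a,1)$ be $+1$ for adjacent pairs and $-1$ otherwise. In the null case $Y$ is uniform.

In the planted case, the clique contains at least $h$ users with probability $1-o(1)$. It misses some service with probability at most $k(1-M/(2N))^{N^\gamma}=o(1)$. So with probability $1-o(1)$ the signal is $\sqrt k$. For $P=hk/16$, this equals $4\sqrt{P/h}$ and eventually exceeds $4\ln N$. Lemma 5 now contradicts the conjecture. ∎

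### A.5 Results for Low-Degree Tests

Lemma 6 cancels the low-order correlations that would reveal a planted profile. Norms and Fourier coefficients refer to the uniform measure on $\{\pm1\}^k$. A function is *symmetric* if it is unchanged by permuting its inputs and by negating all of them.

**Lemma 6.** *Let $\phi$ be symmetric, and let $\phi^{\le d}$ be its part of degree at most $d$. There is a symmetric $\psi$ with $\psi^{\le d}=\phi^{\le d}$ and $\|\psi\|_\infty\le\exp(d)\,\|\phi^{\le d}\|_2$.*

*Proof.* Every polynomial $p$ of degree at most $d$ satisfies $\|p\|_2\le\exp(d)\|p\|_1$ [15, Theorem 9.22]. On these polynomials, the functional $p\mapsto\mathbb E[\phi p]$ therefore has norm at most $\exp(d)\|\phi^{\le d}\|_2$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, it is represented by a function whose supremum norm obeys the same bound. Averaging that function over the symmetries gives $\psi$. ∎

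**Proof of Theorem 4.** Let $P=N^{-\epsilon}P^*$, and set

$$\zeta=N^{-\epsilon/2},\qquad z^2=\zeta P^*/h,\qquad\mu=z/\sqrt k,\qquad\nu=4h/N .$$

Lemma 4 gives $z^2=N^{\epsilon/2}P/h\ge N^{\epsilon/2}/64$, so $z\ge1$ for large $N$. Also $\mu^2\le\zeta$ because $P^*\le hk$, and $\nu=o(1)$ because $\beta<1$.

Let $c_0$ be the largest integer with $k^{c_0}\le\sqrt N$, so that $0\le c_0\le1/(2\alpha)$. The inequality $P^*\le P_c$ gives $\nu z^{2c}\le4\zeta^c(1+k^c/\sqrt N)$. Hence

$$\nu z^{2c}\le8\zeta^c\quad(1\le c\le c_0),\qquad\qquad\nu\mu^{2c}\le\frac{8\zeta^c}{\sqrt N}\quad(c>c_0). \tag{3}$$

*The planted distribution.* For $y\in\{\pm1\}^k$, let $f_\pm(y)=\prod_i(1\pm\mu y_i)$ and $\phi=\nu\big(\frac12(f_++f_-)-1\big)$. The Fourier coefficient of $\phi$ on a set of size $s$ is $\nu\mu^s$ if $s$ is positive and even, and zero otherwise. Thus

$$\|\phi^{\le2c_0}\|_2^2=\nu^2\sum_{c=1}^{c_0}\binom k{2c}\mu^{4c}\le c_0\,\nu^2z^{4c_0}.$$

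Let $\psi$ be given by Lemma 6 with $d=2c_0$. If $c_0=0$, then $\psi=0$. Otherwise (3) gives $\|\psi\|_\infty\le C\nu z^{2c_0}=o(1)$, where $C$ depends only on $\alpha$. For large $N$, it follows that

$$f=1+\phi-\psi=(1-\nu-\psi)+\tfrac\nu2f_++\tfrac\nu2f_-$$

is a probability density that contains $f_+$ as a mixture component of weight $\nu/2$.

Under $\mathbb P_1$, choose a profile $x$ uniformly at random. For each user independently, draw the entries at $x_1,\dots,x_k$ from $f$. Draw all other entries uniformly and independently.

*The test succeeds.* Each user is drawn from $f_+$ with probability $2h/N$. With probability $1-o(1)$ there are at least $h$ such users. Given the mixture labels, the $hk$ entries of the first $h$ of them along $x$ are independent signs of mean $\mu$. By Chebyshev's inequality, the signal is at least $z/2$ with probability $1-o(1)$. For large $N$ this exceeds $4\max\{\sqrt{P/h},\ln N\}$, so Lemma 5 provides the test.

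*Polynomials fail.* For $s\ge1$, let $\hat f_s$ be the common Fourier coefficient of $f$ on sets of size $s$. It vanishes unless $s$ is even and $s>2c_0$. For such $s$, Parseval's identity and symmetry bound the corresponding coefficient of $\psi$ in absolute value by

$$\|\psi\|_\infty\binom ks^{-1/2}\le C\nu z^s(s/k)^{s/2}=Cs^{s/2}\nu\mu^s .$$

By (3), there is then a constant $C'$ such that $N\hat f_s^{\,2}\le C'(s\zeta)^s$ for all $1\le s\le k$.

Let $D=N^{\epsilon/5}$. Multilinear monomials are orthonormal under $\mathbb P_0$. By Cauchy–Schwarz, it suffices to show that the squared $\mathbb P_1$-means of the nonconstant monomials of degree at most $D$ sum to $o(1)$.

Consider a monomial that involves exactly $v$ experts and has $s_u$ entries in row $u$. Given $x$, its mean is zero unless all $v$ experts belong to $x$, which has probability at most $M^{-v}$. In that case its mean is $\prod_{u:\,s_u>0}\hat f_{s_u}$. There are at most $(kM)^v$ sets of $v$ experts, so the required sum is at most

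$$\sum_{1\le v\le D}\Big(\frac kM\Big)^v\left[\Big(1+\sum_{s=1}^{\min\{v,k\}}\binom vs\hat f_s^{\,2}\Big)^N-1\right]\le\exp\Big(C'\sum_{s\ge1}(D^2\zeta)^s\Big)-1,$$

where we used $M\ge2k$ for large $N$. Since $D^2\zeta=N^{-\epsilon/10}$, the right side tends to zero. ∎

## B Table of Notation

| Notation | Description |
|---|---|
| $N,\ k,\ M,\ T$ | Numbers of users, services, experts per service, and rounds |
| $A_i,\ A$ | Experts of service $i$; all experts |
| $x$ | A profile, with one expert per service |
| $H,\ h,\ T_H$ | A group, a bound on its size, and its number of rounds |
| $r_t,\ g_t$ | Instantaneous regret and its surrogate |
| $a_j,\ s_{j,t},\ b_{j,t},\ w_{j,t}$ | Target, stake, clipped stake, and weight of kernel $j$ |
| $J,\ L,\ \Lambda$ | Number of kernels; $\lceil\log_2J\rceil+1$; $\lceil\log_2(T+1)\rceil$ |
| $e,\ \tau_e,\ n$ | A session, its capacity, and a bound on the number of sessions |
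| $V_{e,a},\ Z_e$ | Normalized surrogate regret of a session against an expert and a profile |
| $q$ | Order of the tuple algorithm |
| $P_c,\ P^*$ | Price from tuples of length $2c$; the infimum of these and $hk$ |
| $R$ | Visits by each user to each service in a regular schedule |
| $Y,\ S_u(x),\ \Gamma_u$ | A sign array; user $u$'s gain under $x$ and under the algorithm |
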